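\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=0pt}
\setlist[enumerate,2]{label=\textup{(\alph*)},itemsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\varnothing}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\ran}{ran}
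\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\bx}{box}

\title{Equality in the Finite-Dimensional Br\'ezis--Haraux Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Br\'ezis--Haraux theorem and its composite extension by B\`ui determine the range of a sum of monotone operators only up to its relative boundary. We characterize, in finite-dimensional spaces, the operators for which these formulas are identities against all subdifferentials of convex quadratic functions on affine subspaces: certain minors must be maximally monotone. We then prove that this condition on the individual operators makes the whole composite formula an identity, with no qualification condition. For operators with polyhedral domain and range, the identity $\ran(A+B)=\ran A+\ran B$ against these test operators amounts to $3^*$-monotonicity and finitely many maximality conditions. The results contain the Minty--Rockafellar equilibrium theorem. They also show that a complementarity problem governed by a real-analytic map that is monotone on all of $\RR^n$ is solvable whenever it is feasible.

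\medskip\noindent
\textbf{Keywords.} Br\'ezis--Haraux theorem; complementarity problem; Kuhn--Tucker operator; monotone network; range.

\medskip\noindent
\textbf{2020 Mathematics Subject Classification.} 47H05; 49J53; 90C33.
\end{abstract}

For two $3^*$-monotone operators with maximally monotone sum, the theorem of Br\'ezis and Haraux \cite{BH} states that $\ran(A+B)$ and $\ran A+\ran B$ have the same closure and the same interior. From the lemma behind that theorem, B\`ui \cite[Theorem~8]{Bui} derived the composite formula
\begin{equation}\label{e:bui}
\ran\Bigl(A+\sum_{k=1}^mL_k^*\circ B_k\circ L_k\Bigr)\simeq A(D)+\sum_{k=1}^mL_k^*(\ran B_k),
\quad\text{where}\quad D=\bigcap_{k=1}^mL_k^{-1}(\dom B_k).
\end{equation}
Here $A$ is monotone, the operators $B_k$ are $3^*$-monotone, the operator on the left is assumed to be maximally monotone, and $\simeq$ means equality of closures and of relative interiors. He obtained similar formulas for Kuhn--Tucker and Douglas--Rachford operators.

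Membership in the right-hand side of \eqref{e:bui} is a feasibility condition, while membership in the left-hand side is the existence of a solution. The formula leaves the relative boundary undecided, and feasible problems without solutions do occur there \cite{Megiddo}. Yet feasibility alone is known to suffice in several special settings: monotone networks \cite{Minty}, monotropic programs \cite{Rock84}, monotone linear and strictly monotone complementarity problems \cite{Cottle,More}, and piecewise linear-quadratic programs \cite[Theorem~11.42]{RW}. This raises the question of which operators allow $\simeq$ to be replaced by $=$.

We answer this question in finite dimension. We introduce two properties of a single operator, \emph{hereditary maximality} and \emph{exactness}. If $A$ has the first and each $B_k$ has the second, then \eqref{e:bui} is an identity for all linear maps $L_k$, and the sum is maximally monotone as soon as its domain is nonempty (Theorem~\ref{t:main}). Each property is already necessary for equality against a small family of affine operators, and exactness can be read from minors of dimension at most one (Theorem~\ref{t:char}). When the domain and range are polyhedral, exactness forces $3^*$-monotonicity and reduces to finitely many further conditions (Theorem~\ref{t:finite}). The minors we use are modeled on the deletion and contraction of branches in a network \cite{Minty,Rock84}. The proof of the main theorem adapts the facial reduction of Borwein and Wolkowicz \cite{BW}, which is carried out here on the domain and the range simultaneously.

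Throughout,
\begin{equation}
\text{$\HH$, $\GG$, and their indexed versions are finite-dimensional real Hilbert spaces.}
\end{equation}
The scalar product is $\scal{\cdot}{\cdot}$, the projector onto a subspace $Y$ is $P_Y$, and $\rint$ is the relative interior. Undefined terms and standard facts on monotone operators can be found in \cite{BC,RW}.

\begin{notation}
For $g=(x,u)$ and $h=(y,v)$ in $\HH\times\HH$, set
\begin{equation}
Q(g)=\scal{x}{u}\quad\text{and}\quad[g,h]=\scal{x}{v}+\scal{y}{u},
\end{equation}
so that $Q(g+h)=Q(g)+[g,h]+Q(h)$. Let $M\colon\HH\to2^{\HH}$ be monotone and set $\bx M=\dom M\times\ran M$. We call $\zeta\in\HH\times\HH$ a \emph{Br\'ezis--Haraux point} of $M$ if $\inf_{g\in\gra M}Q(g-\zeta)>-\infty$. Every point of $\gra M$ is one, and $M$ is \emph{$3^*$-monotone} if every point of $\bx M$ is one. We say that $M$ is \emph{piecewise affine} if $\gra M$ is a finite union of closed convex polyhedra.
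\end{notation}

\begin{definition}\label{d:minor}
Let $M\colon\HH\to2^{\HH}$ be monotone with $\gra M\neq\emp$. Let $V$ and $W$ be mutually orthogonal vector subspaces of $\HH$, set $Y=(V+W)^\perp$, and let $\zeta\in\HH\times\HH$. The \emph{minor} of $M$ along $(V,W)$ centered at $\zeta$ is the operator on $Y$ whose graph is
\begin{equation}
\bigl\{(P_Yx,P_Yu)\bigm|(x,u)\in(\gra M-\zeta)\cap(W^\perp\times V^\perp)\bigr\}.
\end{equation}
Its \emph{dimension} is $\dim Y$. The operator $M$ is
\begin{enumerate}
\item \emph{hereditarily maximal} if all its minors centered in $\gra M$ are maximally monotone;
\item \emph{exact} if all its minors centered in $\bx M$ are maximally monotone.
\end{enumerate}
\end{definition}

Thus a minor is obtained by prescribing the $W$-component of the argument and the $V$-component of the value. The projection of $W^\perp\times V^\perp$ onto $Y\times Y$ has kernel $V\times W$ and preserves $Q$ and $[\cdot,\cdot]$. Hence minors are monotone, and the Br\'ezis--Haraux points of $M$ in $\zeta+W^\perp\times V^\perp$ yield Br\'ezis--Haraux points of the minor. A minor of dimension $0$ is maximally monotone precisely when its graph is nonempty.

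Exact operators are hereditarily maximal, and the latter are maximally monotone (take $V=W=\{0\}$). Both properties are preserved by translation of the graph and by inversion. They also pass to minors.

\begin{lemma}\label{l:minor}
Let $M'$ be a minor of $M$ centered at $\zeta$.
\begin{enumerate}
\item If $M$ is hereditarily maximal and $\zeta\in\gra M$, then $M'$ is hereditarily maximal and $0\in\gra M'$.
\item If $M$ is exact and $\zeta\in\bx M$, then $M'$ is exact and $0\in\bx M'$.
\item Every minor of $M'$ centered in $\bx M'$ is a minor of $M$ centered in $\bx M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $\zeta=0$ and use the notation of Definition~\ref{d:minor}. Let $(x_1,u_1)$ and $(x_2,u_2)$ be in $\gra M\cap(W^\perp\times V^\perp)$. The minor of $M'$ along $(V',W')$ centered at $(P_Yx_1,P_Yu_2)$ is the minor of $M$ along $(V+V',W+W')$ centered at $(x_1,u_2)$. This gives (iii) and, when the two points coincide, (i). In (ii), the minors of $M$ along $(V,W+Y)$ and $(V+Y,W)$ centered at $0$ are nonempty, which means that $0\in\dom M'$ and $0\in\ran M'$. Exactness of $M'$ follows from (iii).
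\end{proof}

With $V$, $W$, and $Y$ as above and $(z,w)\in\HH\times\HH$, we call
\begin{equation}\label{e:elem}
E\colon x\mapsto
\begin{cases}
P_Y(x-z)-w+W,&\text{if }x\in z+W^\perp;\\
\emp,&\text{otherwise}
\end{cases}
\end{equation}
an \emph{elementary} operator. It is the subdifferential of a convex quadratic function restricted to an affine subspace. In particular, it is maximally monotone, $3^*$-monotone, and piecewise affine. Its range is $V^\perp-w$. The zero operator is elementary.

\begin{lemma}\label{l:test}
Let $M\colon\HH\to2^{\HH}$ be monotone with $\gra M\neq\emp$.
\begin{enumerate}
\item If $\ran(M+E)=M(\dom E)+\ran E$ for every elementary $E$, then $M$ is hereditarily maximal.
\item If $\ran(M+E)=\ran M+\ran E$ for every elementary $E$ such that $\dom M\cap\dom E\neq\emp$, then $M$ is exact.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M'$ be the minor along $(V,W)$ centered at $(z,w)$, where $(z,w)\in\gra M$ in (i) and $(z,w)\in\bx M$ in (ii). Define $E$ by \eqref{e:elem}. In both cases $\ran(M+E)\supset w+\ran E\supset Y$. For $y\in Y$, comparing components in $V$, $W$, and $Y$ shows that $y\in\ran(M+E)$ if and only if $y\in\ran(\Id+M')$. Hence $M'$ is maximally monotone by Minty's theorem.
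\end{proof}

The next two lemmas describe the hyperplanes that support or separate monotone graphs.

\begin{lemma}\label{l:support}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone and let $e\in\HH\times\HH$ be such that $\sigma=\sup_{g\in\gra M}[e,g]<+\infty$. Then the following hold:
\begin{enumerate}
\item $Q(e)\leq0$.
\item If $Q(e)=0$, $\zeta\in\gra M$, and $[e,\zeta]=\sigma$, then $\zeta+\RR_+e\subset\gra M$.
\item If $Q(e)=0$, then $[e,\zeta]\leq\sigma$ for every Br\'ezis--Haraux point $\zeta$ of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be a Br\'ezis--Haraux point and set $\mu=\inf_{g\in\gra M}Q(g-\zeta)$, so that $\mu=0$ if $\zeta\in\gra M$. For $t\geq0$ and $g\in\gra M$,
\begin{equation}
Q(g-\zeta-te)\geq\mu+t\bigl([e,\zeta]-\sigma\bigr)+t^2Q(e).
\end{equation}
Whenever the right-hand side is nonnegative, maximality gives $\zeta+te\in\gra M$, and therefore $[e,\zeta]+2tQ(e)\leq\sigma$. This proves (ii). For large $t$ it is contradictory if $Q(e)>0$, or if $Q(e)=0$ and $[e,\zeta]>\sigma$.
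\end{proof}

Replacing $e=(d,d^*)$ by $(d,-d^*)$ gives a \emph{mirror form} of Lemma~\ref{l:support} for the set $\gra(-M)=\{(x,-u)\mid(x,u)\in\gra M\}$. Namely, if $[e,\cdot]$ is bounded below on $\gra(-M)$, then $Q(e)\geq0$. If moreover $Q(e)=0$, then every minimizer $\zeta$ satisfies $\zeta+\RR_+e\subset\gra(-M)$, and the infimum is at most $[e,(z,-w)]$ for every Br\'ezis--Haraux point $(z,w)$ of $M$.

\begin{lemma}\label{l:sep}
Let $A$ and $B$ be maximally monotone operators on $\HH$ such that $0\notin\ran(A+B)$. Then there exists $e\in\HH\times\HH$ such that
\begin{equation}\label{e:sep}
e\neq0,\quad Q(e)=0,\quad\text{and}\quad\sup_{g\in\gra B}[e,g]\leq\inf_{g'\in\gra(-A)}[e,g'].
\end{equation}
If $A$ and $B$ are piecewise affine, the inequality can be taken to be strict.
\end{lemma}

\begin{proof}
The operator $\KK\colon(y,u)\mapsto(Ay+u)\times(B^{-1}u-y)$ is maximally monotone \cite[Proposition~26.32(iii)]{BC}, and
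\begin{equation}\label{e:ranK}
\ran\KK=\bigl\{(p+u,x-y)\bigm|(y,p)\in\gra A,\ (x,u)\in\gra B\bigr\}
\end{equation}
does not contain $0$. Since $\ran\KK\simeq\conv\ran\KK$ (see \cite[Corollary~5]{Bui}, and also \cite{Zal}), there exists $e=(d,d^*)\neq0$ such that $\scal{d}{p+u}+\scal{x-y}{d^*}\leq0$ on this set. This is the inequality in \eqref{e:sep}. Lemma~\ref{l:support}(i) and its mirror form yield $Q(e)=0$. In the piecewise affine case $\ran\KK$ is closed, hence convex, and it can be strongly separated from $0$.
\end{proof}

We can now list basic instances of the two properties. Theorem~\ref{t:main} will allow us to combine them.

\begin{example}\label{ex:classes}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone.
\begin{enumerate}
\item $M$ is hereditarily maximal in each of the following cases:
\begin{enumerate}
\item $M$ is piecewise affine.
\item Whenever $Q(e)=0$ and $\zeta+\RR_+e\subset\gra M$, we have $\zeta+\RR e\subset\gra M$.
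\item $M\colon\HH\to\HH$ is real-analytic, or the resolvent $J_M=(\Id+M)^{-1}$ is real-analytic.
\item $M$ is at most single-valued and strictly monotone.
\end{enumerate}
\item $M$ is exact in each of the following cases:
\begin{enumerate}
\item $M$ is piecewise affine and $3^*$-monotone.
\item $M$ is $3^*$-monotone, and $\dom M$ and $\ran M$ are relatively open.
\item $\dim\HH=1$.
\end{enumerate}
\end{enumerate}
\end{example}

\begin{proof}
(i)(a) and (ii)(a): Let $E$ be elementary, let $(z,p)\in\bx E$, and let $(z,w)$ be a Br\'ezis--Haraux point of $M$. By Lemma~\ref{l:test}, it suffices to show that $p+w\in\ran(E+M)$. Translate the graphs so that $z=p=w=0$. If $0\notin\ran(E+M)$, then Lemma~\ref{l:sep} and both forms of Lemma~\ref{l:support}(iii) give
$0\leq\sup_{\gra M}[e,\cdot]<\inf_{\gra(-E)}[e,\cdot]\leq0$, which is absurd.

(i)(b): Assume that $0\in\gra M$ and consider the minor along $(V,W)$ centered at $0$. The linear involution $(x,u)\mapsto(P_{V^\perp}x+P_Vu,P_{V^\perp}u+P_Vx)$ preserves $Q$. It maps $\gra M$ onto the graph of a partial inverse $N$ of $M$ \cite{Spingarn}, which is therefore maximally monotone and satisfies (b). The minor is $P_Y\circ N|_Y$. By \cite[Theorem~12.43]{RW}, it is maximally monotone if $0$ lies in $\rint\dom N=\rint\conv\dom N$. If this fails, some functional $\scal{\cdot}{n}$ is nonpositive and not identically zero on $\dom N$. Then $\RR_+n\subset N0$ by Lemma~\ref{l:support}(ii), and $\RR n\subset N0$ by (b). Monotonicity now forces $n\perp\dom N$, a contradiction.

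(i)(c): An identity $M(x+td)=u+td^*$ or $J_M(x+u+t(d+d^*))=x+td$ that holds for $t\geq0$ holds for all $t\in\RR$. Thus (b) applies.

(i)(d): The premise of (b) forces $e=0$.

(ii)(b): Let $E$ be elementary with $\dom E\cap\dom M\neq\emp$. Then $E+M$ is maximally monotone \cite[Corollary~12.44]{RW}, so \eqref{e:bui} gives $\ran(E+M)\simeq\ran E+\ran M$. The latter set is relatively open and contains the former. The two are therefore equal, and Lemma~\ref{l:test}(ii) applies.

(ii)(c): The minors centered at $(z,w)\in\bx M$ are a translate of $M$ and two minors of dimension $0$. These are nonempty because $z\in\dom M$ and $w\in\ran M$.
\end{proof}

The following lemma is the core of the note. It is stated for a product of exact operators, which is not yet known to be exact at this point.

\begin{lemma}\label{l:key}
Suppose that $\HH=\HH_1\oplus\cdots\oplus\HH_m$. Let $A\colon\HH\to2^{\HH}$ be hereditarily maximal, let each $B_k\colon\HH_k\to2^{\HH_k}$ be exact, and set $B=B_1\times\cdots\times B_m$. Then $\ran(A+B)=A(\dom B)+\ran B$.
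\end{lemma}

\begin{proof}
The inclusion $\subset$ is clear. After translating the graphs, the reverse inclusion becomes
\begin{equation}
\bigl[\,0\in\gra A\ \text{ and }\ 0\in\bx B\,\bigr]\quad\Longrightarrow\quad\gra B\cap\gra(-A)\neq\emp.
\end{equation}
We prove this by induction on $\dim\HH$, the case $\dim\HH=0$ being trivial. Suppose that the intersection is empty, and let $e=(d,d^*)$ satisfy \eqref{e:sep}. Since $0\in\gra(-A)$, we have $[e,\cdot]\leq0$ on $\gra B$. Hence each $[(d_k,d_k^*),\cdot]$ is bounded above on $\gra B_k$, and Lemma~\ref{l:support}(i) gives $\scal{d_k}{d_k^*}\leq0$. These numbers add up to $Q(e)=0$, so they all vanish. Set
\begin{equation}
V=\prod_{k=1}^m\RR d_k,\quad W=\prod_{k=1}^m\RR d_k^*,\quad\text{and}\quad
\Gamma=\Bigl(\prod_{k=1}^m\RR_+d_k\Bigr)\times\Bigl(\prod_{k=1}^m\RR_+d_k^*\Bigr).
\end{equation}
Then $V\perp W$, $\spa\Gamma=V\times W\neq\{0\}$, and $e\in\rint\Gamma$.

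Let $\zeta\in\bx B$. The minor of $B$ along $(V,W)$ centered at $\zeta$ is a product of minors of the exact operators $B_k$, so it is nonempty. Thus some $g\in\gra B$ satisfies $g-\zeta\in W^\perp\times V^\perp$, and $[e,\zeta]=[e,g]\leq0$. This has two consequences. Taking $\zeta=0$, we find that the supremum in \eqref{e:sep} is $0$, so that
\begin{equation}\label{e:k1}
[e,\cdot]\geq0\ \text{ on }\gra(-A).
\end{equation}
Next, $\bx B$ is a product of $2m$ sets, each containing $0$. Taking $\zeta$ with only one nonzero component, we obtain
\begin{equation}\label{e:k2}
(\forall c\in\Gamma)\quad[c,\cdot]\leq0\ \text{ on }\bx B.
\end{equation}

By Lemma~\ref{l:minor}, the induction hypothesis applies to the minors of $A$ and $B$ along $(V,W)$ centered at $0$. It provides $g\in\gra B$ and $g'\in\gra(-A)$, both in $W^\perp\times V^\perp$, such that $g'-g\in V\times W$. Every $c\in\Gamma$ satisfies $Q(c)=[c,g]=[c,g']=0$. Hence \eqref{e:k1}, \eqref{e:k2}, and both forms of Lemma~\ref{l:support}(ii) yield
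\begin{equation}
g'+\RR_+e\subset\gra(-A)\quad\text{and}\quad g+\Gamma\subset\gra B.
\end{equation}
Since $e\in\rint\Gamma$ and $g'-g\in\spa\Gamma$, we have $g'-g+te\in\Gamma$ for large $t$. Then $g'+te$ belongs to both graphs, a contradiction.
\end{proof}

\begin{theorem}\label{t:main}
Let $A\colon\HH\to2^{\HH}$ be hereditarily maximal. For every $k\in\{1,\ldots,m\}$, let $B_k\colon\GG_k\to2^{\GG_k}$ be exact and let $L_k\colon\HH\to\GG_k$ be linear. Set
\begin{equation}
C=\sum_{k=1}^mL_k^*\circ B_k\circ L_k\quad\text{and}\quad D=\dom C=\bigcap_{k=1}^mL_k^{-1}(\dom B_k).
\end{equation}
Then the following hold:
\begin{enumerate}
\item If $D\neq\emp$, then $C$ is exact and $\ran C=\sum_{k=1}^mL_k^*(\ran B_k)$.
\item $\ran(A+C)=A(D)+\sum_{k=1}^mL_k^*(\ran B_k)$.
\item If $D\cap\dom A\neq\emp$, then $A+C$ is hereditarily maximal. In particular, it is maximally monotone and its range is convex.
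\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $E$ be elementary and suppose that there exists $z\in D\cap\dom E$. On $\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$, define
\begin{equation}
\boldsymbol A\colon(x,v_1,\ldots,v_m)\mapsto\Bigl(\sum_{k=1}^mL_k^*v_k,-L_1x,\ldots,-L_mx\Bigr)
\quad\text{and}\quad
\boldsymbol B=E\times B_1^{-1}\times\cdots\times B_m^{-1}.
\end{equation}
By Example~\ref{ex:classes}, the skew linear operator $\boldsymbol A$ is hereditarily maximal and $E$ is exact. Take $s=p+\sum_kL_k^*w_k$ with $p\in\ran E$ and $w_k\in\ran B_k$. Then
\begin{equation}
(s,0,\ldots,0)=\boldsymbol A(z,w_1,\ldots,w_m)+(p,L_1z,\ldots,L_mz)\in\boldsymbol A(\dom\boldsymbol B)+\ran\boldsymbol B.
\end{equation}
By Lemma~\ref{l:key}, this point lies in $\ran(\boldsymbol A+\boldsymbol B)$, which means that $s\in\ran(E+C)$. Therefore $\ran(E+C)=\ran E+\sum_kL_k^*(\ran B_k)$. The choice $E=0$ identifies $\ran C$, and Lemma~\ref{l:test}(ii) then shows that $C$ is exact.

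(ii): If $D=\emp$, both sides are empty. Otherwise, combine (i) with Lemma~\ref{l:key} for a single factor.

(iii): Let $E$ be elementary. Applying (ii) with $E$ appended to the family $(B_k)$ gives
\begin{equation}
\ran(A+C+E)=A(D\cap\dom E)+\ran C+\ran E\supset(A+C)(\dom E)+\ran E.
\end{equation}
The last set clearly contains the first, so Lemma~\ref{l:test}(i) applies. Finally, let $w_0\in(A+C)x_0$ and $w_1\in\ran(A+C)\setminus\{w_0\}$. The minor along $(\{w_1-w_0\}^\perp,\{0\})$ centered at $(x_0,w_0)$ is maximally monotone on a line, so its range is an interval. Thus the segment from $w_0$ to $w_1$ lies in $\ran(A+C)$.
\end{proof}

\begin{remark}\label{r:main}
Let us relate Theorem~\ref{t:main} to earlier results.
\begin{enumerate}
\item Products and inverses of exact operators are exact, and so are their sums, parallel sums, and linear compositions whenever these have nonempty graphs. Cases (ii)(a) and (ii)(b) of Example~\ref{ex:classes} follow easily from the Br\'ezis--Haraux theory, because the ranges involved are closed in the former and relatively open in the latter. Neither argument applies once the cases are mixed.
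\item Let $B$ be a product of maximally monotone operators on $\RR$. Then $B$ is exact. Its minors of dimension $0$ are thus nonempty: for every subspace $V$ and every $(z,w)\in\bx B$, the graph of $B$ meets $(z+V)\times(w+V^\perp)$. This is the equilibrium theorem of Minty \cite{Minty} for networks and of Rockafellar \cite{Rock84} for general subspaces.
\item The restriction to finite dimension cannot simply be dropped. For $A=0$, $m=1$, and $B_1=\Id$, the identity reads $\ran(L_1^*\circ L_1)=\ran L_1^*$. This fails for every bounded operator with nonclosed range.
\end{enumerate}
\end{remark}

We now show that neither hypothesis of Theorem~\ref{t:main} can be weakened, and that exactness is decided by minors of dimension at most one.

\begin{theorem}\label{t:char}
Let $M\colon\HH\to2^{\HH}$ be monotone with $\gra M\neq\emp$.
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
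\item $M$ is hereditarily maximal.
\item $\ran(M+B)=M(\dom B)+\ran B$ for every exact operator $B$.
\item The identity in \textup{(b)} holds for every elementary operator $B$.
\end{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item $M$ is exact.
\item $\ran(M+B)=\ran M+\ran B$ for every exact $B$ such that $\dom M\cap\dom B\neq\emp$.
\item The identity in \textup{(b)} holds for every elementary $B$ such that $\dom M\cap\dom B\neq\emp$.
\item The minors of $M$ of dimension $0$ or $1$ centered in $\bx M$ are maximally monotone.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, (a)$\Rightarrow$(b) follows from Theorem~\ref{t:main}, (b)$\Rightarrow$(c) from Example~\ref{ex:classes}(ii)(a), and (c)$\Rightarrow$(a) from Lemma~\ref{l:test}. In (ii), (a)$\Rightarrow$(d) is trivial.

Assume (d), and let $M'$ be the minor along $(V,W)$ centered at a point of $\bx M$. It is nonempty, because the minor along $(V,V^\perp)$ with the same center is nonempty. By Lemma~\ref{l:minor}(iii), $M'$ also satisfies (d). It therefore suffices to prove that (d) implies the maximality of $M$. Let $N$ be a monotone extension of $M$ and let $(a,b)\in\gra N$. By (d),
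\begin{equation}\label{e:same}
\text{$M$ and $N$ have the same minors of dimension $0$ or $1$ centered in $\bx M$.}
\end{equation}
Fix $(z,w)\in\gra M$. If $a\neq z$, then \eqref{e:same} for the minor along $(\{0\},\{a-z\}^\perp)$ centered at $(z,w)$ gives $a\in\dom M$. Likewise $b\in\ran M$. After a translation, we may thus assume that $(a,b)=0\in\bx M$.

Choose orthogonal subspaces $V$ and $W$, with $\dim(V+W)$ as large as possible, such that
\begin{equation}\label{e:iso}
\gra N\cap(V\times W)=\{0\}.
\end{equation}
Let $N'$ be the minor of $N$ along $(V,W)$ centered at $0$, which acts on $Y=(V+W)^\perp$. Suppose that $\dim Y\geq2$. If $N'0$ is contained in a line through $0$, choose $y\in Y$ outside that line. Then $(V,W+\RR y)$ satisfies \eqref{e:iso}. Otherwise, $N'0$ contains linearly independent vectors $u_1$ and $u_2$, and we choose $y\in Y$ with $\scal{y}{u_1}>0>\scal{y}{u_2}$. If $0\in N'(ty)$, monotonicity gives $t\scal{y}{u_1}\leq0$ and $t\scal{y}{u_2}\leq0$, so $t=0$. Thus $(V+\RR y,W)$ satisfies \eqref{e:iso}. Both cases contradict the choice of $(V,W)$.

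Hence $\dim Y\leq1$. Since $0\in\gra N'$, it follows from \eqref{e:same} that $\gra M$ meets $V\times W$. By \eqref{e:iso}, it does so at $0=(a,b)$.
\end{proof}

Our third theorem gives a finite criterion. Call a set \emph{polyhedral} if it is defined by finitely many linear inequalities, each of which may be strict. Its \emph{faces} are the nonempty sets of maximizers of linear functionals over it; there are finitely many. Suppose that $\dom B$ and $\ran B$ are nonempty and polyhedral. A face $\Phi$ of $\bx B$ is a product $F\times F^*$ of faces, and we set
\begin{equation}
V_\Phi=(F^*-F^*)^\perp,\quad W_\Phi=(F-F)^\perp,\quad\text{and}\quad Y_\Phi=(V_\Phi+W_\Phi)^\perp.
\end{equation}
We say that $\Phi$ is \emph{admissible} if $V_\Phi\perp W_\Phi$. In that case the minors of $B$ along $(V_\Phi,W_\Phi)$ centered in $\Phi$ are translates of one another, and we call any one of them the \emph{facial minor} at $\Phi$.

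\begin{theorem}\label{t:finite}
Let $B\colon\HH\to2^{\HH}$ be maximally monotone with polyhedral domain and range. Then $B$ is exact if and only if it is $3^*$-monotone and its finitely many facial minors are maximally monotone.
\end{theorem}

\begin{proof}
Set $G=\gra B$ and $\Pi=\bx B$. In both directions we shall translate a given point of $\Pi$ to $0$, and only faces containing $0$ will occur. For such a face $\Phi$, set
\begin{equation}
S_\Phi=V_\Phi\times W_\Phi\quad\text{and}\quad
\Gamma_\Phi=\bigl\{c\in\HH\times\HH\bigm|[c,\cdot]\leq0\text{ on }\Pi\text{ and }[c,\cdot]=0\text{ on }\Phi\bigr\}.
\end{equation}
We have $\spa\Phi=W_\Phi^\perp\times V_\Phi^\perp$ and $\Pi\cap\spa\Phi=\Phi$. Near $0$, the set $\Pi$ coincides with a closed polyhedral cone. Hence $\Gamma_\Phi$ spans $S_\Phi$, and $c\in\rint\Gamma_\Phi$ if and only if $\Phi$ is the set of maximizers of $[c,\cdot]$ over $\Pi$. We need three observations.
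\begin{enumerate}[label=\textup{(F\arabic*)}]
\item \emph{If $Q$ vanishes at a point of $\rint\Gamma_\Phi$, then $\Phi$ is admissible.}
Indeed, $\Gamma_\Phi$ is a product of two convex cones, on which the scalar product is nonpositive by Lemma~\ref{l:support}(i). It vanishes at a relative interior point. Varying one argument at a time, we see that it vanishes identically. In particular $\Pi$ is admissible, since $\Gamma_\Pi=S_\Pi$.
\item \emph{If $\Phi$ is admissible, then $(G\cap\Phi)+\Gamma_\Phi\subset G$.}
This is Lemma~\ref{l:support}(ii).
\item \emph{Let $\Phi$ be admissible, and let $e\in Y_\Phi\times Y_\Phi$ satisfy $e\neq0$, $Q(e)=0$, and $[e,\cdot]\leq0$ on $\Phi$. Then there exist $c\in\Gamma_\Phi$ and an admissible face $\Psi\subsetneq\Phi$ containing $0$ such that $[e,\cdot]=0$ on $\Psi$ and $e+c\in\rint\Gamma_\Psi$.}
Indeed, set $\Psi=\{\zeta\in\Phi\mid[e,\zeta]=0\}$. It differs from $\Phi$ because $Y_\Phi\times Y_\Phi\subset\spa\Phi$. Let $c$ be a large multiple of a point of $\rint\Gamma_\Phi$. Since the cone generated by $\Pi$ is finitely generated, $\Psi$ is the set of maximizers of $[e+c,\cdot]$ over $\Pi$. Moreover $Q(e+c)=0$, so (F1) applies.
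\end{enumerate}

\emph{Sufficiency.} We use Lemma~\ref{l:test}(ii). After translating the graphs, we must show that $G$ meets $G'=\gra(-E)$ whenever $E$ is elementary, $0\in\bx E$, and $0\in\Pi$. We claim that, for every admissible face $\Phi$ containing $0$,
\begin{equation}\label{e:claim}
(\exists\,g\in G\cap\Phi)(\exists\,g'\in G'\cap\spa\Phi)\quad g'-g\in S_\Phi.
\end{equation}
Suppose that $\Phi$ is a minimal counterexample. The minors of $E$ and $B$ along $(V_\Phi,W_\Phi)$ centered at $0$ are maximally monotone, and their sum has no zero. Let $e\in Y_\Phi\times Y_\Phi$ be given by Lemma~\ref{l:sep}. Since $B$ and $E$ are $3^*$-monotone, both forms of Lemma~\ref{l:support}(iii), applied to the minors, give
\begin{equation}
0\leq\sup_{\Phi}[e,\cdot]\leq\sup_{G\cap\Phi}[e,\cdot]\leq\inf_{G'\cap\spa\Phi}[e,\cdot]\leq0.
\end{equation}
Take $c$ and $\Psi$ from (F3), and let $g$ and $g'$ satisfy \eqref{e:claim} for $\Psi$. For large $t$, (F2) yields $g'+t(e+c)\in g+\Gamma_\Psi\subset G$. This point lies in $\spa\Phi$, hence in $G\cap\Phi$. On the other hand $[e,g']=0$, so the mirror form of Lemma~\ref{l:support}(ii), applied to the minor of $E$, shows that $G'\cap\spa\Phi$ meets $g'+te+S_\Phi$. As $c\in S_\Phi$, \eqref{e:claim} holds for $\Phi$, and the claim follows. For $\Phi=\Pi$, we conclude from (F2) that $g'\in g+\Gamma_\Pi\subset G$.

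\emph{Necessity.} Suppose that $B$ is exact. Only $3^*$-monotonicity requires proof. If it fails, we may assume that $0\in\Pi$ and that $Q(g_n)\to-\infty$ for some sequence $(g_n)$ in $G$. Given an admissible face $\Phi$ containing $0$, write $g_n=c_n+h_n$, where $c_n$ is the orthogonal projection of $g_n$ onto $S_\Phi$. Consider the following property: along a subsequence, there are numbers $\rho_n$ such that
\begin{equation}\label{e:deep}
\frac{\rho_n}{1+\|h_n\|}\to+\infty\quad\text{and}\quad
\{c\in S_\Phi\mid\|c-c_n\|\leq\rho_n\}\subset\Gamma_\Phi.
\end{equation}
It holds for $\Pi$, since $\Gamma_\Pi=S_\Pi$. Let $\Phi$ be minimal with this property and pass to the subsequence.

By exactness, $G\cap\Phi\neq\emp$. For $g\in G\cap\Phi$, monotonicity and the identity $[c_n,g]=0$ give
\begin{equation}\label{e:n1}
[h_n,g]-Q(g)\leq Q(g_n)\to-\infty.
\end{equation}
Hence $\|h_n\|\to+\infty$, and we may assume that $h_n/\|h_n\|\to e$. By \eqref{e:n1}, $[e,\cdot]\leq0$ on $G\cap\Phi$, and $Q(g_n)\geq-\beta\|h_n\|$ for some constant $\beta$ and all large $n$. Now let $s\in S_\Phi$ satisfy $\|s\|\leq1$. By \eqref{e:deep}, $[c_n-\rho_ns,g_n]\leq0$. Since $Q$ and $[\cdot,\cdot]$ vanish on $S_\Phi$, we deduce that
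\begin{equation}
-\beta\|h_n\|\leq Q(g_n)=[c_n,h_n]+Q(h_n)\leq\rho_n[s,h_n]+Q(h_n).
\end{equation}
Dividing by $\rho_n\|h_n\|$ gives $[s,e]\geq0$ for all such $s$, so that $e\in\spa\Phi$. As $e$ is also orthogonal to $S_\Phi$, it lies in $Y_\Phi\times Y_\Phi$. Taking $s=0$ and dividing by $\|h_n\|^2$ gives $Q(e)\geq0$. Lemma~\ref{l:support}(i), applied to the facial minor, then forces $Q(e)=0$.

Write $e=(d,d^*)$ and let $\zeta\in\Phi$. The minor of $B$ along $(V_\Phi+\RR d,W_\Phi+\RR d^*)$ centered at $\zeta$ is nonempty. Hence $[e,\zeta]=[e,g]\leq0$ for some $g\in G\cap\Phi$. We may therefore take $c$ and $\Psi$ from (F3) and write
\begin{equation}
g_n=\bigl(c_n-\|h_n\|c\bigr)+\|h_n\|(e+c)+o(\|h_n\|).
\end{equation}
By \eqref{e:deep}, the first term eventually lies in $\Gamma_\Phi\subset\Gamma_\Psi$. Since $e+c\in\rint\Gamma_\Psi$, there exists $\varepsilon>0$ such that $\Gamma_\Psi$ contains the ball of $S_\Psi$ of radius $2\varepsilon\|h_n\|$ around the second term. The component of $g_n$ orthogonal to $S_\Psi$ is $o(\|h_n\|)$. Thus $\Psi$ satisfies \eqref{e:deep} with the radii $\varepsilon\|h_n\|$, which contradicts the minimality of $\Phi$.
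\end{proof}

\begin{example}\label{ex:corner}
The facial condition in Theorem~\ref{t:finite} is not automatic, and dimension $0$ cannot be omitted from Theorem~\ref{t:char}(ii)(d). On $\RR^2$, let $f(\xi)=\|\xi\|^2/2-\ln(\xi_1+\xi_2)$ for $\xi\in\RR_+^2\setminus\{0\}$, and $f(\xi)=+\infty$ otherwise. Let $B$ be the partial inverse of $\partial f$ given by
\begin{equation}
\gra B=\bigl\{\bigl((\xi_1,\eta_2),(\eta_1,\xi_2)\bigr)\bigm|\eta\in\partial f(\xi)\bigr\}.
\end{equation}
Then $B$ is maximally monotone, $\dom B=\RR_+\times\RR$, and $\ran B=\RR\times\RR_+$. It is $3^*$-monotone because, for $\eta\in\partial f(\xi)$, $z\in\RR_+^2$, and $w\in\RR^2$,
\begin{equation}
\scal{\xi-z}{\eta-w}\geq\scal{\xi-z}{\xi-w}-1.
\end{equation}
Its minors of dimension $1$ centered in $\bx B$ come from restricting $B$ or $B^{-1}$ to a line that meets its domain. They are all maximally monotone: use \cite[Theorem~12.43]{RW} if the line meets the interior of the domain, and note that each boundary line yields the curve $\eta=\xi-1/\xi$, $\xi>0$. However, $\gra B$ misses the admissible face $(\{0\}\times\RR)\times(\RR\times\{0\})$. Thus $B$ is not exact.
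\end{example}

We turn to applications. For exact operators, the first one turns the formulas of \cite[Example~12(ii) and Remark~15(i)]{Bui} into identities.

\begin{corollary}\label{c:kt}
The following hold:
\begin{enumerate}
\item Let $A\colon\HH\to2^{\HH}$ and $B\colon\GG\to2^{\GG}$ be exact and let $L\colon\HH\to\GG$ be linear. Then the Kuhn--Tucker operator $\KK\colon(x,v)\mapsto(Ax+L^*v)\times(B^{-1}v-Lx)$ satisfies
\begin{equation}
\ran\KK=\bigl(\ran A+L^*(\ran B)\bigr)\times\bigl(\dom B-L(\dom A)\bigr).
\end{equation}
\item Let $A$ and $B$ be exact operators on $\HH$. Then the Douglas--Rachford operator $T=\Id-J_A+J_B\circ(2J_A-\Id)$ satisfies
\begin{equation}
\ran(\Id-T)=(\dom A-\dom B)\cap(\ran A+\ran B).
\end{equation}
\item Let $B_1,\ldots,B_m$ be exact operators on $\HH$. Then
\begin{equation}
\ran(\Id-J_{B_m}\circ\cdots\circ J_{B_1})=\ran B_1+\cdots+\ran B_m.
\end{equation}
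\end{enumerate}
\end{corollary}

\begin{proof}
(i): We have $(s,r)\in\ran\KK$ if and only if $s\in\ran(A+L^*\circ B(\cdot+r)\circ L)$. The domain of this operator is nonempty if and only if $r\in\dom B-L(\dom A)$. Apply Theorem~\ref{t:main}(i).

(ii): Writing $x=a+p$ and $a-p=b+u$ with $(a,p)\in\gra A$ and $(b,u)\in\gra B$, we get $x-Tx=a-b=p+u$. Conversely, any two points of these graphs with $a-b=p+u$ arise in this way. By \eqref{e:ranK}, $w\in\ran(\Id-T)$ if and only if $(w,-w)\in\ran\KK$ with $L=\Id$. Apply (i).

(iii): On $\HH^m$, let $C\colon(x_k)_k\mapsto(x_k-x_{k-1})_k$, where $x_0=x_m$. This linear operator is cocoercive, hence $3^*$-monotone and exact. Its range consists of the vectors whose components add up to $0$. Set $B=B_1\times\cdots\times B_m$. The inclusion $(w,0,\ldots,0)\in(C+B)(x_k)_k$ says that $x_1=J_{B_1}(x_m+w)$ and $x_k=J_{B_k}x_{k-1}$ for $k\geq2$. It is therefore solvable if and only if $w\in\ran(\Id-J_{B_m}\circ\cdots\circ J_{B_1})$. By Theorem~\ref{t:main}(i), $\ran(C+B)=\ran C+\ran B$, and the claim follows.
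\end{proof}

\begin{remark}
For maximally monotone and $3^*$-monotone operators, Corollary~\ref{c:kt}(ii) was known up to closure and relative interior \cite{BHM,Bui,Moursi}. Equality was obtained in \cite[Proposition~2.2]{Moursi} when $(\dom M-\dom M)\perp(\ran M-\ran M)$ for $M\in\{A,B\}$. The closure version of Corollary~\ref{c:kt}(iii) is contained in \cite[Theorem~4.1]{BM}. For exact operators, our identity shows that the existence of a fixed point does not depend on the order of the resolvents. This fails for general operators; see \cite[Remark~4.9]{BM}.
\end{remark}

Our last application concerns variational inequalities.

\begin{corollary}\label{c:analytic}
Let $F\colon\RR^n\to\RR^n$ be real-analytic and monotone on $\RR^n$. For every $k\in\{1,\ldots,m\}$, let $a_k\in\RR^n$ and let $\beta_k\colon\RR\to2^{\RR}$ be maximally monotone. Then the inclusion
\begin{equation}
0\in Fx+\sum_{k=1}^m\beta_k\bigl(\scal{a_k}{x}\bigr)a_k
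\end{equation}
has a solution if and only if there exists $z\in\RR^n$ such that $-Fz\in\sum_k(\ran\beta_k)a_k$ and $\scal{a_k}{z}\in\dom\beta_k$ for every $k$. In particular, if $z\geq0$ and $Fz\geq0$ for some $z\in\RR^n$, then there exists $x\geq0$ such that $Fx\geq0$ and $\scal{x}{Fx}=0$.
\end{corollary}

\begin{proof}
Being continuous and monotone, $F$ is maximally monotone. Combine Theorem~\ref{t:main}(ii) with Example~\ref{ex:classes}(i)(c) and (ii)(c). For the last assertion, let $(a_k)$ be the canonical basis and let each $\beta_k$ be the normal cone operator of $\RR_+$.
\end{proof}

\begin{remark}
For affine $F$, the last assertion is Cottle's theorem \cite{Cottle}. Our use of analyticity parallels that of faithful convexity in \cite{Rock71}. Megiddo's counterexample \cite{Megiddo} is polynomial, so monotonicity on the orthant alone would not suffice. Nor can analyticity be replaced by infinite differentiability. To see this, let $\chi\colon\RR\to\RR$ be a convex function of class $C^\infty$ that vanishes exactly on $\left]-\infty,0\right]$, and let $F$ be the gradient of the convex function $(\xi_1,\xi_2)\mapsto\xi_1+\chi(\exp(-\xi_2)-\xi_1)$. Then $F(\xi_1,\xi_2)\geq0$ if and only if $\xi_1\geq\exp(-\xi_2)$, in which case $F(\xi_1,\xi_2)=(1,0)$. The complementarity problem is therefore feasible and has no solution.
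\end{remark}

\end{document}
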